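# A Classification of Invariant Laplacian Means for Multilayer Graph Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering of a multilayer graph begins by merging the Laplacians of its $T$ layers into one matrix. A scalar mean has many matrix extensions, and it has been unclear which one to use. We classify the spectral merging rules with two properties: merging commutes with a change of vertex weights, and the first eigenvector of the result does not change sign. With no continuity or monotonicity assumed, these rules are exactly the harmonic means of weighted arithmetic means of the layers. Each is determined by its values on scalars. The power mean of order $p$ has such an extension if and only if
$$p\in\{-1,-\tfrac12,\dots,-\tfrac1{T-1}\}\cup[-\tfrac1{T-1},1].$$
For $T\ge3$ the Karcher mean is not in the class, and every self-dual member ignores all but two layers. For fixed $T$, each rule in the class is the tightest quadratic relaxation of its scalar mean up to a polylogarithmic factor, and its inverse can be applied in nearly linear time.

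## 1 Introduction

A multilayer graph records several relations on one set of vertices [9]. Its clusters have been sought by co-regularizing the embeddings of the layers [12] and by taking weighted arithmetic means of the layers [3, 26]. Sharp recovery thresholds are now known for several random models [7, 25]. Without such a model, one needs a principle for deciding how the layers should be combined.

This paper concerns methods that take a matrix mean of the Laplacians. For the two layers of a signed graph, Mercado, Tudisco and Hein [15] used the geometric mean $A\#B$. For $T$ layers, Mercado, Gautier, Tudisco and Hein [14] considered two extensions of the scalar power mean. They set aside the Karcher-based means of Lim and Pálfia [13], for which no closed form was available. They chose $M_p=(\frac1T\sum_tA_t^p)^{1/p}$, and concentration bounds followed in [16]. This choice gives up the congruence invariance of $A\#B$, and $M_0(A,B)$ differs from $A\#B$ in general. The question remains whether some invariant power mean of many layers is suited to graphs and can be computed at scale.

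The theory of operator means does not single out an answer. For two matrices, Kubo and Ando [11] proved that a monotone invariant mean is determined by its scalar values. For three or more this is false, and many different geometric means satisfy the usual axioms [2, 5]. The known representations of monotone functions and means of several matrices involve noncommutative data [19, 27].

We show that uniqueness returns when monotonicity is replaced by a requirement that comes from graphs, the Perron–Frobenius property. Our main result, in Section 2, is that the invariant rules with this property are exactly
$$F(A_1,\dots,A_T)=\Big(\int\Big(\sum_t s_tA_t\Big)^{-1}d\nu(s)\Big)^{-1},$$
where $\nu$ is a probability measure on layer weights. In Section 3 we find all power means of this form. We also show that the Karcher-based means fail the Perron–Frobenius property once there are three layers. Section 4 gives clustering guarantees for arbitrary layers, and Section 5 gives an algorithm.

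Some of our ingredients are known. The formula above with a Dirichlet measure is one of the geometric means proposed by Kosaki, see [2]. The scalar identities for Dirichlet and Pitman–Yor averages are classical [20, 24]. Functions of a single matrix that preserve signs of entries were studied by Micchelli and Willoughby [17]. Deriving analyticity from positivity is an idea of Schoenberg and Rudin [21], and word expansions of equivariant maps that are assumed analytic appear in [10]. To our knowledge, the classification and the results drawn from it are new.

## 2 Spectral clustering of multilayer graphs using invariant means of Laplacians

A multilayer graph consists of $T\ge2$ symmetric nonnegative weight matrices $W^{(1)},\dots,W^{(T)}$, with loops allowed. Each layer has a Laplacian $L=D-W$ and a normalized Laplacian $L_{\rm sym}=D^{-1/2}LD^{-1/2}$, where $D$ is the degree matrix. After a shift by $\varepsilon I$ with $\varepsilon>0$, both are *Stieltjes matrices*: they are positive definite with nonpositive off-diagonal entries.

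Let $\mathbb P_n$ be the set of real positive definite $n\times n$ matrices. We write $\preceq$ for the Loewner order and $\ge$ for the entrywise order. Operations on a tuple $A=(A_1,\dots,A_T)$ act on each component. The probability simplex in $\mathbb R^T$ is $\Delta$, and $s\cdot A=\sum_ts_tA_t$.

### 2.1 Merging rules

**Definition 1.** A *merging rule* is a family of maps $F:\mathbb P_n^T\to\mathbb P_n$, $n\ge1$, such that $F(1,\dots,1)=1$ and
$$F(A\oplus B)=F(A)\oplus F(B),\qquad F(Q^\top AQ)=Q^\top F(A)Q\quad\text{for orthogonal }Q .$$
Its restriction $f$ to $n=1$ is its *scalar mean*.

The first identity says that disjoint graphs are merged separately. The second says that the rule is spectral. Both hold for $M_p$ and for the means of [2, 5, 13, 18]. They exclude entrywise nonlinear operations and layer weights fitted to the whole graph.

**Definition 2.** A merging rule is

- *invariant* if $F(\Lambda A\Lambda)=\Lambda F(A)\Lambda$ for every positive diagonal matrix $\Lambda$;
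- *Perron* if, whenever all $A_t$ are Stieltjes matrices, the smallest eigenvalue of $F(A)$ has a nonnegative eigenvector.

Choosing vertex weights, as in the passage from ratio cut to normalized cut, replaces a Laplacian $L$ by $\Lambda L\Lambda$. Invariance means that a common choice can be made before or after merging, with the same result. By the singular value decomposition, it is equivalent to invariance under all congruences. The Perron property is the familiar fact that the first eigenvector of a Laplacian does not split the graph.

The mean $M_p$ is Perron for all $p\le1$. Indeed, if $A$ is a Stieltjes matrix, then $A^p\ge0$ for $p<0$, while $\log A$ and $A^p$ with $0<p\le1$ have nonpositive off-diagonal entries. However, $M_p$ is in general not invariant.

### 2.2 Classification of the invariant Perron rules

All proofs are given in the Appendix.

**Theorem 1.** *For an invariant merging rule $F$, the following are equivalent.*

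1. *$F$ is Perron.*
2. *$F(A)^{-1}\ge0$ for every tuple $A$ of Stieltjes matrices.*
3. *There is a probability measure $\nu$ on $\Delta$ such that, for all $n$ and all $A\in\mathbb P_n^T$,*
$$F(A)=F_\nu(A):=\Big(\int_\Delta(s\cdot A)^{-1}\,d\nu(s)\Big)^{-1}.\tag{1}$$

*Every $\nu$ defines an invariant Perron rule, and $\nu$ is determined by the scalar mean. If $F$ is continuous, it suffices to require condition 2 for the tuples $(L^{(t)}_{\rm sym}+\varepsilon I)_t$, over all multilayer graphs and all $\varepsilon>0$.*

The proof has a probabilistic meaning. Positivity forces $F(A)^{-1}$ to be a sum over walks, in which each sequence of layers has a nonnegative weight that does not depend on the graph. Reweighting a vertex makes the walk pause there, and the pause uses up terms of the layer sequence. Invariance therefore says that the sequence is a random process whose law is unchanged when terms are deleted. By Ryll-Nardzewski's form of de Finetti's theorem, this process is a mixture of i.i.d. sequences. The mixing measure is $\nu$.

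A smooth function $\phi$ on $(0,\infty)^T$ is *completely monotone* if $(-1)^{|\alpha|}\partial^\alpha\phi\ge0$ for every multi-index $\alpha$.

**Corollary 1.** *A positive function $f$ on $(0,\infty)^T$ is the scalar mean of an invariant Perron rule if and only if $f(1,\dots,1)=1$, $f$ is homogeneous of degree one, and $1/f$ is completely monotone. The rule is then unique. It is real analytic, monotone and jointly concave, and with $\mu=\int s\,d\nu$ it satisfies*
$$(\mu\cdot A^{-1})^{-1}\preceq F(A)\preceq\mu\cdot A .$$

For $T=2$, formula (1) is the adjoint form of the integral representation in [11]. The invariant Perron rules of two layers are thus exactly the Kubo–Ando means. Corollary 1 extends their correspondence with scalar functions to every $T$.

## 3 Matrix power means on multilayer graphs

Let $m_p(a)=(\frac1T\sum_ta_t^p)^{1/p}$, and let $m_0$ be the geometric mean. We first find the exponents covered by Theorem 1. We then compare the resulting means with existing ones.

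### 3.1 Case 1: Exponents that admit an invariant Perron rule

For two layers the admissible exponents form the interval $[-1,1]$, by the Kubo–Ando theory. Each further layer opens one more gap in this interval.

**Theorem 2.** *Let $T\ge3$ and $p\in\mathbb R$. An invariant Perron rule with scalar mean $m_p$ exists if and only if*
$$p\in\Big\{-1,-\frac12,\dots,-\frac1{T-1}\Big\}\cup\Big[-\frac1{T-1},\,1\Big].$$

We call this unique rule the *Perron power mean* $\Pi_p$. For the exponents that are admissible for every $T$, its measure is as follows.

| Exponent | Law $\nu$ of the layer weights $s$ |
|---|---|
| $p=1$ | Point mass at $(1/T,\dots,1/T)$ |
| $0<p<1$ | $s=X/\sum_tX_t$ with $X_t$ i.i.d. positive $p$-stable, reweighted by $(\sum_tX_t)^{-1}$ |
| $p=0$ | Dirichlet$(1/T,\dots,1/T)$ |
| $p=-1/m$, $m\in\mathbb N$ | $s=\sum_{i=1}^m\theta_ie_{t_i}$ with $\theta\sim$ Dirichlet$(1/m,\dots,1/m)$ and independent uniform layers $t_i$ |

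For $p<1$, these are the masses that a Pitman–Yor process with parameters $(p,1)$ and uniform base measure gives to the layers [20]. At $p=0$ the walk follows a Pólya urn. If $n_t$ of its first $\ell$ steps used layer $t$, the next step uses that layer with probability $(n_t+1/T)/(\ell+1)$. For $T=2$ this urn gives $A\#B$.

Theorem 2 also shows the price of invariance. The exponents below $-1$, which performed best in the block model experiments of [14], have no invariant Perron extension.

### 3.2 Case 2: Arithmetic, self-dual and Karcher-based means

A rule is *self-dual* if $F(A^{-1})=F(A)^{-1}$. This is one of the standard axioms for geometric means [2]. The Lim–Pálfia mean $P_p$, for $|p|\le1$, is the unique positive definite solution $X$ of
$$\sum_t\psi_p(X^{-1}A_t)=0,\qquad\psi_p(x)=\frac{x^p-1}p,\quad\psi_0=\log .\tag{2}$$
It is a continuous invariant merging rule, and $P_0$ is the Karcher mean [13, 18].

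**Theorem 3.**

1. *An invariant merging rule maps all Stieltjes tuples to Stieltjes matrices if and only if it is a weighted arithmetic mean.*
2. *A self-dual invariant Perron rule depends on at most two layers.*
3. *For $T\ge3$ and $|p|<1$, the mean $P_p$ is not Perron.*

Part 2 applies to the geometric means of Ando, Li and Mathias and of Bini, Meini and Poloni, as well as to the Karcher mean. For each of them there are a graph with three layers and a shift $\varepsilon$ such that the mean of the shifted normalized Laplacians has a negative entry in its inverse. After a reweighting of the vertices, its first eigenvector changes sign. The doubts about Karcher-based means in [14] thus have a structural basis as well as a computational one.

## 4 Recovery of clusters on arbitrary multilayer graphs

A merging rule is determined on commuting tuples by its scalar mean. Hence $\Pi_p=M_p$ on such tuples, and the recovery criterion in expectation of [14, Theorem 1] holds unchanged for $\Pi_p$. Formula (1) also lets us treat layers that have no common eigenvectors.

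We say that $A$ has *condition $\kappa$* if $\lambda I\preceq A_t\preceq\kappa\lambda I$ for all $t$ and some $\lambda>0$. The natural score of a vector $x$ is the scalar mean of its energies in the layers,
$$\Phi(x)=f(x^\top A_1x,\dots,x^\top A_Tx),\qquad\Phi(0)=0.$$
This score is not quadratic. The next result shows that $F(A)$ is nearly the largest quadratic form below it.

**Theorem 4.** *Let $F$ be an invariant Perron rule, let $A$ have condition $\kappa$, and put $K=2(6\ln(4T\kappa))^T$. Then $x^\top F(A)x\le\Phi(x)$ for all $x$. Moreover, every $B\succeq0$ with $x^\top Bx\le\Phi(x)$ for all $x$ satisfies $B\preceq K\,F(A)$.*

The factor $K$ does not depend on the number of vertices.

In [14], the limits $p\to\infty$ and $p\to-\infty$ act in expectation as AND and OR over the layers. The mean $\Pi_0$ counts votes, and it does so on arbitrary graphs. We say that a layer *respects* a vertex set if it has no edge leaving that set.

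**Corollary 2.** *Fix a multilayer graph and a partition $\mathcal C_1,\dots,\mathcal C_k$ with $k<n$. Suppose that some $j\ge1$ layers respect all the clusters, and that every set which is not a union of clusters is respected by fewer than $j$ layers. Let $A_t=L^{(t)}+\varepsilon I$. As $\varepsilon\to0$, the span of the first $k$ eigenvectors of $\Pi_0(A)$ converges to the span of the cluster indicators, and $\lambda_k/\lambda_{k+1}\to0$.*

The method does not need to know $j$ or which layers are informative, and no single layer has to determine the clusters.

The conclusion fails for every $M_p$. Take three vertices and three layers with one unit edge each, namely $\{1,2\}$, $\{1,2\}$ and $\{2,3\}$. The hypothesis holds with $j=2$ and clusters $\{1,2\},\{3\}$. Each $L^{(t)}$ is twice a projection, so $M_p$ has the eigenvectors of $\sum_tL^{(t)}$ for all $p$ and $\varepsilon$. The span of the cluster indicators is not invariant under this matrix.

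## 5 Computing the smallest eigenvalues and eigenvectors of $F_\nu(A_1,\dots,A_T)$

The smallest eigenvalues of $F_\nu(A)$ correspond to the largest ones of the integral in (1). That integral can be replaced by a short sum, in the spirit of the quadrature methods for two matrices in [6].

**Theorem 5.** *Let $0<\delta<1/2$. There are $J\le(C\ln(4T\kappa)\ln(1/\delta))^T$ points $s^j\in\Delta$ and weights $\omega_j>0$ such that every tuple of condition $\kappa$, of any size, satisfies*
$$(1-\delta)F_\nu(A)^{-1}\preceq\sum_{j=1}^J\omega_j(s^j\cdot A)^{-1}\preceq(1+\delta)F_\nu(A)^{-1}.\tag{3}$$
*Here $C$ is an absolute constant, and the points and weights depend only on $\nu,\kappa,\delta$. For a given tuple of size $n$, (3) also holds with probability at least $1-1/n$ for $J=\lceil C\kappa\delta^{-2}\ln(2n)\rceil$ independent samples from $\nu$ with equal weights.*

This gives the following method.

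1. Choose the points $s^j$ and the weights $\omega_j$.
2. Run subspace iteration on $x\mapsto\sum_j\omega_j(s^j\cdot A)^{-1}x$ to obtain $k$ leading eigenvectors.
3. Apply $k$-means to the resulting embedding.

Each $s^j\cdot A$ is a Stieltjes matrix supported on the union of the layers. Such systems can be solved in time nearly linear in the number of nonzero entries, with polylogarithmic dependence on the condition number and the accuracy [1]. Shifted normalized Laplacians have condition $1+2/\varepsilon$. For fixed $T$ and $m$ edges, one application of the map in step 2 therefore costs
$$(m+n)\cdot\operatorname{polylog}(n,1/\varepsilon,1/\delta).$$
This count excludes the construction of the quadrature, which is independent of the graph. The number of quadrature points is exponential in $T$. Sampling removes the dependence on $T$ at the price of a factor $\kappa$. We have not evaluated the method experimentally.

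## References

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi, A. Sidford. Perron–Frobenius theory in nearly linear time. SODA, 2019.

[2] T. Ando, C.-K. Li, R. Mathias. Geometric means. Linear Algebra Appl. 385, 2004.

[3] A. Argyriou, M. Herbster, M. Pontil. Combining graph Laplacians for semi-supervised learning. NIPS, 2005.

[4] C. Bayer, J. Teichmann. The proof of Tchakaloff's theorem. Proc. Amer. Math. Soc. 134, 2006.

[5] D. Bini, B. Meini, F. Poloni. An effective matrix geometric mean satisfying the Ando–Li–Mathias properties. Math. Comp. 79, 2010.

[6] M. Fasi, B. Iannazzo. Computing the weighted geometric mean of two large-scale matrices and its inverse times a vector. SIAM J. Matrix Anal. Appl. 39, 2018.

[7] S. Gong, D. Huang, Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.

[8] O. Kallenberg. Probabilistic Symmetries and Invariance Principles. Springer, 2005.

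[9] M. Kivelä et al. Multilayer networks. J. Complex Networks 2, 2014.

[10] I. Klep, Š. Špenko. Free function theory through matrix invariants. Canad. J. Math. 69, 2017.

[11] F. Kubo, T. Ando. Means of positive linear operators. Math. Ann. 246, 1980.

[12] A. Kumar, P. Rai, H. Daumé III. Co-regularized multi-view spectral clustering. NIPS, 2011.

[13] Y. Lim, M. Pálfia. Matrix power means and the Karcher mean. J. Funct. Anal. 262, 2012.

[14] P. Mercado, A. Gautier, F. Tudisco, M. Hein. The power mean Laplacian for multilayer graph clustering. AISTATS, 2018.

[15] P. Mercado, F. Tudisco, M. Hein. Clustering signed networks with the geometric mean of Laplacians. NIPS, 2016.

[16] P. Mercado, F. Tudisco, M. Hein. Spectral clustering of signed graphs via matrix power means. ICML, 2019.

[17] C. Micchelli, R. Willoughby. On functions which preserve the class of Stieltjes matrices. Linear Algebra Appl. 23, 1979.

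[18] M. Pálfia. Operator means of probability measures and generalized Karcher equations. Adv. Math. 289, 2016.

[19] J. Pascoe, R. Tully-Doyle. Free Pick functions: representations, asymptotic behavior and matrix monotonicity in several noncommuting variables. J. Funct. Anal. 273, 2017.

[20] J. Pitman, M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. Ann. Probab. 25, 1997.

[21] W. Rudin. Positive definite sequences and absolutely monotonic functions. Duke Math. J. 26, 1959.

[22] A. Scott, A. Sokal. Complete monotonicity for inverse powers of some combinatorially defined polynomials. Acta Math. 213, 2014.

[23] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.

[24] A. Vershik, M. Yor, N. Tsilevich. On the Markov–Krein identity and quasi-invariance of the gamma process. J. Math. Sci. 121, 2004.

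[25] X. Yang, S. Sen, Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

[26] D. Zhou, C. Burges. Spectral clustering and transductive learning with multiple views. ICML, 2007.

[27] NC integral representation for multivariate operator means. arXiv:2612.43660.

## A Proofs

Section A.1 proves Theorem 1 and Corollary 1. Sections A.2 and A.3 prove Theorems 2 and 3. Section A.4 proves the results of Sections 4 and 5. Besides textbook facts, we use four published results.

- **Ryll-Nardzewski and de Finetti** [8, Theorem 1.1]. Let $\xi_1,\xi_2,\dots$ take values in $\{1,\dots,T\}$. Suppose that $(\xi_{i_1},\dots,\xi_{i_\ell})$ has the law of $(\xi_1,\dots,\xi_\ell)$ whenever $i_1<\dots<i_\ell$. Then there is a probability measure $\nu$ on $\Delta$ with $\mathbb P(\xi_1=w_1,\dots,\xi_\ell=w_\ell)=\int s_{w_1}\cdots s_{w_\ell}\,d\nu$.
- **Bernstein–Widder–Choquet** [22, Section 2]. A function on $(0,\infty)^T$ is completely monotone if and only if it is the Laplace transform of a positive measure on $[0,\infty)^T$. This measure is unique.
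- **Tchakaloff** [4]. A finite measure on a bounded Borel subset of $\mathbb R^T$ has a quadrature that is exact up to degree $d$, with positive weights and at most $(d+1)^T$ nodes in that set.
- **Matrix Chernoff bound** [23]. Consider $J$ i.i.d. positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $\kappa$. For $\delta\le1$, their average is within $\delta$ of $I$ except with probability at most $2ne^{-J\delta^2/(3\kappa)}$.

### A.1 Classification of the invariant Perron rules

Put $G(A)=F(A)^{-1}$ and $g(N)=G(I-N)$, so that $g(0)=I$. Let $\Omega_n$ be the set of tuples of symmetric $n\times n$ matrices with $N_t\ge0$ and $\|N_t\|<1$. With the upper triangular entries as coordinates, $\Omega_n$ is a relatively open and downward closed subset of an orthant. If $N\in\Omega_n$, then $I-N$ is a Stieltjes tuple.

For a word $w=w_1\cdots w_\ell$ in the letters $1,\dots,T$, let $N_w=N_{w_1}\cdots N_{w_\ell}$. The *path of $w$ with weight $z$* is the tuple on the vertices $0,\dots,\ell$ in which the edge $\{i-1,i\}$ has weight $z$ in layer $w_i$, and all other entries vanish.

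**Lemma 1.** *Let $F$ be a merging rule that satisfies condition 2 of Theorem 1. There are numbers $c_w\ge0$, with $c_\emptyset=1$, such that*
$$g(N)=\sum_wc_wN_w\qquad\text{for all }n\text{ and all }N\in\Omega_n .$$

*Proof.* **Step 1: all forward differences of $g$ are nonnegative.** Let $N,H^1,\dots,H^k$ be nonnegative symmetric tuples whose sum lies in $\Omega_n$. Let $X_i$ be the permutation matrix that flips the $i$-th coordinate of $\{0,1\}^k$. The tuple
$$\tilde N=\Big(N+\frac12\sum_iH^i\Big)\otimes I+\frac12\sum_iH^i\otimes X_i$$
is nonnegative. The Hadamard transform turns it into the direct sum of the tuples $N+\sum_{i\in S}H^i$ over $S\subseteq\{1,\dots,k\}$. Hence $\tilde N\in\Omega_{2^kn}$ and $g(\tilde N)\ge0$. By Definition 1, the block of $g(\tilde N)$ between $(0,\dots,0)$ and $(1,\dots,1)$ is
$$2^{-k}\sum_S(-1)^{k-|S|}\,g\Big(N+\sum_{i\in S}H^i\Big).$$
This forward difference is therefore nonnegative.

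**Step 2: each entry $\phi$ of $g$ is a power series with nonnegative coefficients.** Fix $b\in\Omega_n$ with positive coordinates. If $0\le x\le b$, $h>0$ and $b+khe_i\in\Omega_n$, then the differences of orders one and two give
$$0\le\phi(x+he_i)-\phi(x)\le\phi(b+he_i)-\phi(b)\le\frac{\phi(b+khe_i)-\phi(b)}k .$$
Take $k=\lfloor\theta/h\rfloor$ for a small fixed $\theta>0$ and let $h\to0$. It follows that $\phi$ is continuous on the box $[0,b]$, so its Bernstein polynomials converge to it there.

The monomial coefficients of these polynomials are positive multiples of forward differences of $\phi$ at $0$, so they are nonnegative. The polynomials equal $\phi(b)$ at $b$. They are therefore bounded by $\phi(b)$ on the complex polydisc with radii $b$. By Montel's theorem, $\phi$ agrees on $[0,b)$ with a convergent power series with nonnegative coefficients. These boxes cover $\Omega_n$, and their series coincide.

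**Step 3: which monomials occur.** A monomial is a multigraph $\Gamma$ whose edges are labelled by layers. Consider its coefficient in $g(N)_{ab}$, where $a\ne b$. To compute it, we may set all variables outside $\Gamma$ to zero. By Definition 1, the coefficient vanishes unless $\Gamma$ is connected and contains $a$ and $b$. It depends only on the isomorphism type of $(\Gamma,a,b)$, and not on $n$.

Suppose that $\Gamma$ is a tree with a leaf $x\notin\{a,b\}$. On tuples supported on $\Gamma$, write $\phi(z)$ for $g(N)_{ab}$ as a function of the weight $z$ of the edge at $x$. Attach a new leaf $x'$ to the same neighbour, in the same layer, with weight $z'$. A rotation of the coordinates $x,x'$ replaces the two leaves by one leaf of weight $\sqrt{z^2+z'^2}$ and an isolated vertex. By Step 2, $\phi(\sqrt{z^2+z'^2})$ is a power series in $(z,z')$. This forces $\phi'(0)=0$ for all values of the other weights, so $\Gamma$ has coefficient zero.

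Thus the only trees that occur are paths from $a$ to $b$. Let $c_w$ be the coefficient of the path whose layers spell $w$.

**Step 4: paths determine $g$.** The tuple $N^{[m]}=N\otimes\frac1m\mathbf 1\mathbf 1^\top$ lies in $\Omega_{nm}$ and is orthogonally equivalent to $N\oplus0$. Therefore
$$g(N^{[m]})=I+(g(N)-I)\otimes\tfrac1m\mathbf 1\mathbf 1^\top .$$
Let $g_\ell$ be the homogeneous part of $g$ of degree $\ell\ge1$. For all $a,b$, equal or not,
$$g_\ell(N)_{ab}=m\,g_\ell(N^{[m]})_{(a,1),(b,2)} .$$
Each monomial on the right has value $O(m^{-\ell})$, and the coefficients are bounded because there are finitely many types. There are $O(m^{\ell-2})$ contributing monomials with at most $\ell$ vertices. After multiplication by $m$, their total tends to zero.

A connected monomial with $\ell+1$ vertices is a tree, and hence a path by Step 3. Each walk of length $\ell$ from $a$ to $b$ lifts to $m^{\ell-1}(1+O(1/m))$ such paths. Letting $m\to\infty$ gives $g_\ell(N)=\sum_{|w|=\ell}c_wN_w$. ∎

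**Lemma 2.** *If $F$ is also invariant, then $\sum_tc_{utv}=c_{uv}$ for all words $u,v$, possibly empty.*

*Proof.* Let $N$ be the path of $uv$ with small weight $z$. Put $\ell=|uv|$ and $x=|u|$. For $0<\lambda<1$, let $\Lambda$ equal the identity except that $\Lambda_{xx}=\sqrt{1-\lambda}$. Then $\Lambda(I-N)\Lambda=I-N'$, where
$$N'_t=\Lambda N_t\Lambda+\lambda e_xe_x^\top .$$
This tuple lies in $\Omega_{\ell+1}$ for small $z$, and invariance gives $\Lambda g(N')\Lambda=g(N)$.

Compare the coefficients of $z^\ell$ in the entry $(0,\ell)$. On the left, a contributing walk crosses each edge once and uses any number of loops at $x$. It collects two factors $\sqrt{1-\lambda}$, from the edges at $x$ or from the outer matrices $\Lambda$. Summing over the word $y$ of loops,
$$(1-\lambda)\sum_y\lambda^{|y|}c_{uyv}=c_{uv}.$$
The coefficient of $\lambda$ gives the claim. ∎

The next lemma passes from graphs to arbitrary matrices. It uses Gaussian second quantization and the standard double cover of a signed graph.

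**Lemma 3.** *Let $N_1,\dots,N_T$ be symmetric $n\times n$ matrices with $\|N_t\|<1$. There are $m$, a tuple $\tilde N\in\Omega_m$ and an isometry $U:\mathbb R^n\to\mathbb R^m$ with $\tilde N_tU=UN_t$ for all $t$.*

*Proof.* Choose $r\in(0,1)$ with $\|N_t\|\le r$ for all $t$. Let $(X,Y_t)$ be a jointly Gaussian pair of standard vectors in $\mathbb R^n$ with cross-covariance $N_t/r$. On $L^2$ of the standard Gaussian measure, define
$$(K_t\phi)(x)=r\,\mathbb E[\phi(Y_t)\mid X=x].$$
This operator is self-adjoint, preserves nonnegativity and has norm at most $r$. The isometry $U_0u=\langle u,\cdot\rangle$ satisfies $K_tU_0=U_0N_t$.

Let $E$ be the projection onto the step functions of a finite partition of $\mathbb R^n$. In the basis of normalized indicators, $K'_t=EK_tE$ is a nonnegative symmetric matrix of norm at most $r$. Refine the partition so that $E\to I$ strongly. The isometry $U_1=EU_0(U_0^*EU_0)^{-1/2}$ then tends to $U_0$. Hence $R_t=U_1N_t-K'_tU_1$ tends to zero in Frobenius norm. Put
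$$B_t=K'_t+R_tU_1^\top+U_1R_t^\top-U_1(U_1^\top R_t)U_1^\top .$$
Since $U_1^\top R_t$ is symmetric, $B_t$ is symmetric and $B_tU_1=U_1N_t$. Its entrywise absolute value $|B_t|$ has norm at most $r+3\|R_t\|_F$. This is below one for a fine partition.

Split $B_t=B_t^+-B_t^-$ into its entrywise positive and negative parts, and set
$$\tilde N_t=\begin{pmatrix}B_t^+&B_t^-\\B_t^-&B_t^+\end{pmatrix},\qquad U=\frac1{\sqrt2}\begin{pmatrix}U_1\\-U_1\end{pmatrix}.$$
Then $\tilde N_tU=UN_t$. Also $\tilde N_t$ is orthogonally equivalent to $|B_t|\oplus B_t$, so its norm is below one. ∎

**Proof of Theorem 1.** *1 implies 2.* Suppose that $G=G(A)$ has $G_{ij}<0$ for a Stieltjes tuple $A$. Let $\Lambda^{-1}$ have diagonal entries $G_{ii}^{-1/2}$ and $G_{jj}^{-1/2}$ at $i$ and $j$, and $\eta$ elsewhere. The tuple $\Lambda A\Lambda$ is Stieltjes. As $\eta\to0$, the matrix $G(\Lambda A\Lambda)=\Lambda^{-1}G\Lambda^{-1}$ tends to a matrix whose largest eigenvalue is simple, with eigenvector $e_i-e_j$. The Perron property therefore fails for small $\eta$.

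*2 implies 3.* By Lemma 2 with $v$ empty and Kolmogorov's extension theorem, the $c_w$ are the finite-dimensional probabilities of a random sequence of layers. By Lemma 2 in general, deleting a term leaves its law unchanged. Repeated deletion verifies the hypothesis of the Ryll-Nardzewski theorem. Thus $c_w=\int s_{w_1}\cdots s_{w_\ell}\,d\nu$, and Lemma 1 gives
$$g(N)=\int\sum_{\ell\ge0}(s\cdot N)^\ell\,d\nu=\int\big(s\cdot(I-N)\big)^{-1}d\nu\qquad(N\in\Omega_n).$$

Now let $A\in\mathbb P_n^T$ be arbitrary. Invariance implies homogeneity, so we may assume $A_t\preceq I$. Apply Lemma 3 to $N=I-A$. The range of $U$ is invariant under the symmetric matrices $\tilde N_t$. Hence $I-\tilde N$ is orthogonally equivalent to $A\oplus A'$ for some tuple $A'$. The rules $F$ and $F_\nu$ agree on $I-\tilde N$, so they agree on $A$.

*3 implies 1.* Each $F_\nu$ is plainly an invariant merging rule. If $A$ is a Stieltjes tuple, then $s\cdot A$ is a Stieltjes matrix and has a nonnegative inverse. So $G(A)\ge0$, and the Perron–Frobenius theorem applies.

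*Uniqueness.* The derivatives of $1/f(a)=\int(s\cdot a)^{-1}d\nu$ at $a=\mathbf 1$ give all moments of $\nu$. These determine $\nu$ because $\Delta$ is compact.

*Normalized Laplacians.* Let $A$ be a Stieltjes tuple, scaled so that $A_t\preceq I$. For small $\varepsilon$, the tuple $N=(1+\varepsilon)I-A$ lies in $\Omega_n$. Let $N'_t$ be the positive matrix $(N_t\oplus1)+\eta\mathbf 1\mathbf 1^\top$ divided by its spectral radius, and let $\pi_t$ be its Perron vector. The graph with weight matrix $\operatorname{diag}(\pi_t)N'_t\operatorname{diag}(\pi_t)$ has normalized Laplacian $I-N'_t$. As $\eta\to0$, its shifted Laplacian tends to $A_t\oplus\varepsilon$. For continuous $F$, condition 2 on these graphs therefore gives $G(A)\ge0$. ∎

**Proof of Corollary 1.** Necessity follows by differentiating under the integral in (1). Conversely, write $1/f(a)=\int e^{-a\cdot x}d\sigma(x)$. Homogeneity and uniqueness give $\sigma(\lambda E)=\lambda\sigma(E)$ for all Borel sets $E$ and all $\lambda>0$. So $\sigma$ has no atom at $0$, and $\sigma=dr\times\nu$ in the coordinates $x=rs$ with $s\in\Delta$. Integrating over $r$ gives $1/f(a)=\int(s\cdot a)^{-1}d\nu$. Taking $a=\mathbf 1$ shows that $\nu$ has mass one.

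Analyticity is clear from (1). The rule is a harmonic mean of positive linear maps, so it is monotone and concave. The two bounds follow from the operator convexity of the inverse. ∎

### A.2 Exponents that admit an invariant Perron rule

Sums and products of completely monotone functions are completely monotone. The main step is the following lemma on fractional powers.

**Lemma 4.** *If $0<q<1/2$ and $\rho>T-1$ is not an integer, then $(\sum_{t=1}^Ta_t^{-q})^\rho$ is completely monotone.*

*Proof.* Put $b_t=a_t^{-q}$ and $b_R=\sum_{t\in R}b_t$. For any $\rho>0$ define
$$h_{S,\rho}=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\,b_R^\rho,\qquad h_{\emptyset,\rho}=0.$$
By Möbius inversion, $(\sum_tb_t)^\rho=\sum_Sh_{S,\rho}$. It suffices to show that $h_{S,\rho}$ is completely monotone in $a$ for nonempty $S$ and noninteger $\rho>|S|-1$. For $\rho>1$, expanding $b_R^\rho=\sum_{t\in R}b_tb_R^{\rho-1}$ gives
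$$h_{S,\rho}=\sum_{t\in S}b_t\,\big(h_{S,\rho-1}+h_{S\setminus\{t\},\rho-1}\big).$$
By induction on $\lfloor\rho\rfloor$, we may thus assume that $S=\{1,\dots,k\}$ and $\rho=k-\tau$ with $0<\tau<1$.

Write $h=h_{S,\rho}$ and $c=\rho(\rho-1)\cdots(\rho-k+1)>0$. As a $k$-fold difference of $x^\rho$,
$$h=c\,b_1\cdots b_k\int_{[0,1]^k}(\theta\cdot b)^{-\tau}\,d\theta .$$
For $a_t\in\mathbb C\setminus(-\infty,0]$ we have $|\arg b_t|\le\pi q<\pi/2$. Consequently
$$|\theta\cdot b|\ge\cos(\pi q)\prod_t(\theta_t|b_t|)^{1/k}.$$
So $h$ is holomorphic on the product of the slit planes, and it has continuous boundary values on both sides of each cut. It satisfies $|h|\le C\prod_t|a_t|^{-\gamma}$ with $\gamma=q(1-\tau/k)\in(0,1)$. Cauchy's formula on a keyhole contour, applied in each variable, gives
$$h(a)=\int_{(0,\infty)^k}\frac{\omega(u)\,du}{\prod_t(a_t+u_t)},\qquad
\omega(u)=\frac1{(2\pi i)^k}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k\Big(\sum_tu_t^{-q}e^{i\pi q\epsilon_t}\Big)^{\rho}.$$
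The terms of $h$ with $R\ne S$ have cancelled, because each omits a variable.

Put $x=\cos(\pi q)\sum_tu_t^{-q}>0$ and $y_t=\sin(\pi q)\,u_t^{-q}>0$. The last sum is a $k$-fold central difference in the imaginary direction. With $Z_t$ independent and uniform on $[-1,1]$, this gives
$$\omega(u)=c\,\Big(\prod_t\frac{y_t}\pi\Big)\;\mathbb E\Big(x+i\sum_tZ_ty_t\Big)^{-\tau}.$$
The expectation is real by symmetry. It is positive because $\operatorname{Re}z^{-\tau}>0$ whenever $\operatorname{Re}z>0$. Hence $\omega>0$, and $h$ is completely monotone. ∎

**Proof of Theorem 2.** *Necessity.* If the scalar mean is $m_p$, then differentiating at $\mathbf 1$ gives $\mu_t=1/T$. Corollary 1 yields $m_p\le m_1$, so $p\le1$. Now let $p=-1/r$, where $0<r<T-1$ is not an integer, and put $k=\lfloor r\rfloor+2\le T$. The derivative $(-1)^k\partial_1\cdots\partial_k(1/m_p)$ has the sign of $r(r-1)\cdots(r-k+1)$. This product has exactly one negative factor, which contradicts Corollary 1.

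*Sufficiency.* The case $p=1$ is clear. For $0<p<1$, let the $X_t$ be independent with $\mathbb Ee^{-aX_t}=e^{-a^p}$. Then
$$\mathbb E(X\cdot a)^{-1}=\int_0^\infty e^{-u^p\sum_ta_t^p}\,du=\Gamma(1+1/p)\Big(\sum_ta_t^p\Big)^{-1/p}.$$
Dividing by the value at $a=\mathbf 1$ gives the measure in the table.

If $\theta$ is Dirichlet with parameters $\alpha_i$ that sum to one, then $\mathbb E(\theta\cdot a)^{-1}=\prod_ia_i^{-\alpha_i}$. This is the construction of Corollary 1 applied to the density $\prod_ix_i^{\alpha_i-1}/\Gamma(\alpha_i)$. It settles $p=0$. It also settles $p=-1/m$, since then $1/m_p(a)=\mathbb E\prod_{i=1}^ma_{t_i}^{-1/m}$.

The remaining exponents are $p=-1/r$ with noninteger $r>T-1\ge2$. For these, apply Lemma 4 with $q=1/r$ and $\rho=r$, and then Corollary 1. ∎

### A.3 Arithmetic, self-dual and Karcher-based means

**Proof of Theorem 3.** Expectations below are over $s\sim\nu$, and $c_w=\mathbb E\,s_{w_1}\cdots s_{w_\ell}$.

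*Part 1.* Weighted arithmetic means preserve Stieltjes matrices. Conversely, a rule that preserves them satisfies condition 2 of Theorem 1, so it equals some $F_\nu$. Let $N$ be the path of the word $ij$ with weight $z$. Expanding (1) gives
$$F(I-N)_{02}=-z^2\operatorname{Cov}(s_i,s_j)+O(z^3).$$
All covariances are therefore nonnegative. Their sum is $\operatorname{Var}(\sum_ts_t)=0$. So they all vanish, and $\nu$ is a point mass.

*Part 2.* Let $w$ be a word of length $\ell\ge1$ with no two adjacent letters equal. Let $N$ be its path with weight $z$, and put $A=I-N$. Each layer is a matching. Hence $I-A_t^{-1}$ has entries $-z+O(z^3)$ on the edges of layer $t$, entries $O(z^2)$ on the diagonal, and zeros elsewhere. Self-duality says that $G(A^{-1})G(A)=I$. The coefficient of $z^\ell$ in the entry $(0,\ell)$ gives
$$\sum_{w=uv}(-1)^{|u|}c_uc_v=0 .$$

Layers with $\mu_t=0$ are ignored by $F$, so we discard them. Suppose that at least three remain. Put $x_t=s_t/\mu_t$ and $[w]=\mathbb E\prod_ix_{w_i}$. For words of lengths two and four with distinct adjacent letters, the identity reads
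$$[ij]=\tfrac12,\qquad 2[ijkl]=[ijk]+[jkl]-\tfrac14 .\tag{4}$$
Let $i,j,k$ be distinct. The words $ijki$ and $ijik$ have the same moment, so (4) gives $[iij]=[ijk]$. In the same way $[kkj]=[ijk]$. Therefore
$$\mathbb E\,x_j(x_i-x_k)^2=0 .$$
Almost surely, then, whenever one coordinate of $x$ is positive, all the others are equal to each other. If two coordinates are positive, all coordinates are equal, and $\sum_t\mu_tx_t=1$ gives $x=\mathbf 1$. Thus $[w]=\mathbb P(x=\mathbf 1)$ for every word with at least two different letters. This probability is $1/2$ by the first identity in (4). The second identity now reads $1=3/4$, a contradiction.

*Part 3.* Write $\psi_p(1+u)=u+\alpha_2u^2+\alpha_3u^3+\alpha_4u^4+\cdots$. Then $\alpha_2=(p-1)/2$ and $\alpha_2+\alpha_3=(p^2-1)/6$, and both are nonzero. A bar denotes the average over $t$.

Let $A_t=I+zH_t$ with $H_t$ symmetric and $\overline H=0$, and put $\Sigma=\overline{H^2}$. By (2), continuity and the implicit function theorem, $Y=P_p(A)^{-1}=I+\sum_{i\ge1}z^iY_i$ is analytic near $z=0$. The first two orders of (2) give $Y_1=0$ and $Y_2=-\alpha_2\Sigma$. We have
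$$YA_t-I=zH_t+z^2Y_2+z^3(Y_3+Y_2H_t)+z^4(Y_4+Y_3H_t)+O(z^5).$$
At order four of (2), the terms containing $Y_3$ average to zero. For some scalar $\beta$ we obtain
$$Y_4=-\alpha_4\overline{H^4}+\beta\,\Sigma^2+\alpha_2(\alpha_2+\alpha_3)\,\overline{H\Sigma H}.\tag{5}$$
If $P_p$ were Perron, Theorem 1 would give $Y_4=\mathbb E(s\cdot H)^4$.

Since $T\ge3$, there are $\xi,\eta\in\mathbb R^T$ with $\overline\xi=\overline\eta=\overline{\xi\eta}=0$ and $\overline{\xi^2}=\overline{\eta^2}=1$. Take $H_t=\xi_tX+\eta_tZ$ for symmetric matrices $X,Z$. Then $\Sigma=X^2+Z^2$ and $\overline{H\Sigma H}=X\Sigma X+Z\Sigma Z$.

The words $XZZX$ and $XZXZ$ have equal coefficients in each of $\mathbb E(s\cdot H)^4$, $\overline{H^4}$ and $\Sigma^2$. In $\overline{H\Sigma H}$ their coefficients are $1$ and $0$. The coefficient of a word is the entry $(0,4)$ when $(X,Z)$ is the path of that word with weight one. So (5) cannot equal $\mathbb E(s\cdot H)^4$ for all $X,Z$. ∎

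### A.4 Recovery of clusters and computation

By homogeneity, assume that $I\preceq A_t\preceq\kappa I$. Put $\eta=1/(4T\kappa)$. Cover $[0,1]$ by $[0,\eta]$ and the intervals $(\eta(5/4)^i,\eta(5/4)^{i+1}]$ for $i\ge0$. Their products cut $\Delta$ into at most $J_0=(6\ln(4T\kappa))^T$ cells. If $s$ and $s'$ lie in the same cell, then $|s'_t-s_t|\le s_t/4+\eta$. Since $\eta\sum_tA_t\preceq\frac14I\preceq\frac14\,s\cdot A$, we get
$$\tfrac12\,s\cdot A\preceq s'\cdot A\preceq\tfrac32\,s\cdot A .\tag{6}$$

**Proof of Theorem 4.** For $x\ne0$, the Cauchy–Schwarz inequality gives
$$(s\cdot A)^{-1}\succeq\frac{xx^\top}{x^\top(s\cdot A)x}.$$
Integrating yields $G(A)\succeq xx^\top/\Phi(x)$, which is equivalent to $x^\top F(A)x\le\Phi(x)$.

Now let $s$ lie in a cell $\mathcal Q$ with $\nu(\mathcal Q)>0$. Restrict the integral for $1/\Phi(x)$ to $\mathcal Q$ and use (6). This gives
$$x^\top Bx\le\Phi(x)\le\frac{3}{2\nu(\mathcal Q)}\,x^\top(s\cdot A)x\qquad\text{for all }x.$$
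Hence $B^{1/2}(s\cdot A)^{-1}B^{1/2}\preceq\frac3{2\nu(\mathcal Q)}I$. Integrating over all cells gives $B^{1/2}G(A)B^{1/2}\preceq\frac32J_0I$. Therefore $B\preceq KF(A)$. ∎

**Proof of Corollary 2.** Let $\mathcal U$ be the span of the cluster indicators, and let $d(x)$ be the distance from $x$ to $\mathcal U$. Constants may depend on the graph but not on $\varepsilon$. For $x\in\mathcal U$, at least $j$ of the energies equal $\varepsilon\|x\|^2$. Thus $\Phi(x)\le\alpha\|x\|^2$ on $\mathcal U$, with $\alpha=O(\varepsilon^{j/T})$.

Let $R$ be any set of $j$ layers. Each component of their union is respected by $j$ layers, so it is a union of clusters. The kernel of $\sum_{t\in R}L^{(t)}$ therefore lies in $\mathcal U$, and $\sum_{t\in R}x^\top L^{(t)}x\ge c\,d(x)^2$ for some $c>0$. Apply this to the $j$ layers in which $x$ has the least energy. It follows that at least $T-j+1$ energies are at least $c\,d(x)^2/j$. The others are at least $\varepsilon\,d(x)^2$. Hence $\Phi(x)\ge\beta\,d(x)^2$ for all $x$, with $\beta=c'\varepsilon^{(j-1)/T}$.

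By Theorem 4, $x^\top\Pi_0(A)x\le\alpha\|x\|^2$ on $\mathcal U$, and $x^\top\Pi_0(A)x\ge\beta\,d(x)^2/K$ everywhere. The min-max principle gives $\lambda_k\le\alpha$ and $\lambda_{k+1}\ge\beta/K$. Every unit vector in the span of the first $k$ eigenvectors then satisfies $d(x)^2\le K\alpha/\beta$. Finally,
$$K\alpha/\beta=O\big(\varepsilon^{1/T}\ln^T(1/\varepsilon)\big)\to0 .\qquad∎$$

**Proof of Theorem 5.** In each cell $\mathcal Q$ of positive mass, take a Tchakaloff quadrature of degree $d=\lceil\log_2(3/\delta)\rceil$. Fix $s^0\in\mathcal Q$ and put $S=s^0\cdot A$. By (6), the matrix $E(s)=I-S^{-1/2}(s\cdot A)S^{-1/2}$ has norm at most $1/2$ on $\mathcal Q$. Thus
$$S^{1/2}(s\cdot A)^{-1}S^{1/2}=\sum_{i\ge0}E(s)^i$$
is within $2^{-d}$ of a polynomial of degree $d$ in $s$. The quadrature error on $\mathcal Q$ therefore lies between $\pm2^{1-d}\nu(\mathcal Q)S^{-1}$ in the Loewner order. By (6) again,
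$$2^{1-d}\nu(\mathcal Q)S^{-1}\preceq3\cdot2^{-d}\int_{\mathcal Q}(s\cdot A)^{-1}d\nu .$$
Summing over the cells proves (3) with $J\le J_0(d+1)^T$.

For the second claim, the random matrix $G(A)^{-1/2}(s\cdot A)^{-1}G(A)^{-1/2}$ has mean $I$ and norm at most $\kappa$. The matrix Chernoff bound completes the proof. ∎
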